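\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rt}{\Pi_{\mathrm{root}}}
\newcommand{\Fl}{\Pi_{\mathrm{flag}}}

\begin{document}
\begin{frontmatter}
\title{Undecidability of robust diffusive stability on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether given stable discrete-time positive linear systems remain stable when copies of them are coupled by symmetric diffusion on an arbitrary finite weighted network, with every edge carrying a multiple of one coupling matrix. We first show that this form of robust diffusive stability (RDS) is undecidable for two systems of a fixed, large dimension and a fixed non-diagonal coupling matrix. We then prove the same for three systems with scalar coupling. In both settings, no algorithm that always terminates can even distinguish systems whose growth rates on all networks are uniformly below one from systems that grow exponentially on some network. Finally, for every $N$ we construct two Leslie matrices and a dispersal matrix, of size depending on $N$, that give stability on all networks with at most $N$ patches and growth on a path with $N+1$ patches.
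\end{abstract}
\end{frontmatter}

\section{Introduction}

Positive linear systems are the basic model for a structured population at low density \cite{FR}. A habitat whose system is stable is a sink: a population confined to it dies out. It is nevertheless possible for movement between sinks to produce growth. This is called \emph{dispersal-driven growth} in \cite{GPT}, where it is shown that a common linear copositive Lyapunov function rules it out. A corresponding result for any number of continuous-time systems with an invariant cone is given in \cite{DL}. For identical nonlinear systems, contraction in a weighted $\ell^p$ norm plays a similar role \cite{AS}.

Our starting point is the paper of McGrane-Corrigan, de Andrade Moral and Mason \cite{MMM} on \emph{robust diffusive stability} (RDS) for two patches. They obtain sufficient conditions from common diagonal and joint linear copositive Lyapunov functions, and show that two Leslie sinks cannot be destabilised by the movement of a single age class. They close by asking for necessary conditions, which would help to recognise dispersal-driven growth. Ideally, one would have a checkable criterion that is exact and that applies, as the conditions in \cite{DL,GPT} do, to any number of patches. We show that there is no such criterion, already for two habitat types with a non-diagonal coupling matrix, or for three types with scalar coupling. The obstruction persists if a test is allowed to give either answer in all marginal cases. It is essential that the number of patches is unbounded, as the problem for a given number is decidable.

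The closest earlier results concern switched systems. Blondel and Tsitsiklis \cite{BT} proved that it is undecidable whether the joint spectral radius of two nonnegative matrices is at most one; see \cite{CT} for recent work in continuous time. Their construction relies on a switching signal to spell out a chosen word. A diffusive network is time-invariant, and an individual in it can wait or retrace its steps, so the order in which habitats are visited cannot be prescribed. Instead, we design habitats that penalise every network whose weights fail to store a certain computation. This is in the spirit of the undecidability of inequalities between graph densities \cite{HN,BRW}. We also borrow the matrix encoding of Post's correspondence problem \cite{Pat,BC} and Turakainen's device of removing signs by adding a positive term \cite{Tur}.

In Section \ref{sec:prel}, we recall some background, define the problem and state the main theorem. Section \ref{sec:poly} reduces the theorem to inequalities for polynomials in the matrices of a network. We establish these for two habitat types in Section \ref{sec:two}, and for scalar coupling in Section \ref{sec:scalar}. In Section \ref{sec:les}, we show that for Leslie matrices growth can first appear at any prescribed number of patches greater than one.

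\section{Preliminaries and problem definition}\label{sec:prel}

Inequalities between vectors or matrices are entrywise, and $x>0$ means $x\ge0$, $x\ne0$. We write $\one$ for the vector of ones, $e_i$ for the standard basis vectors, $\rho$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and its induced norm. A matrix $A$ is Schur-stable if $\rho(A)<1$. For a real vector $u$, let $u_\pm=\max(\pm u,0)$. We often use the inequalities
\[
\|(u+u')_-\|\le\|u_-\|+\|u'_-\|,\qquad \|(Yu)_-\|\le\|Y\|\,\|u_-\|\quad(Y\ge0).
\]
The length of a word $v$ is $|v|$, and $\emptyset$ is the empty word.

The following classical facts can be found in \cite{HJ}, \cite[Section 2.24]{HLP}, \cite[Section 8.5]{HU} and \cite{Rog} respectively.

\begin{thm}\label{thm:known}
\begin{enumerate}
\item A square matrix $T\ge0$ has an eigenvector $x>0$ with eigenvalue $\rho(T)$. Moreover, $\rho(T)\ge\lambda$ if and only if $Tx\ge\lambda x$ for some $x>0$.
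\item A polynomial in $\kappa$ that is positive on $[0,1]$ has positive coefficients in the basis $\kappa^i(1-\kappa)^{q-i}$, $0\le i\le q$, for all large $q$.
\item For each recursively enumerable set $\mathcal S\subseteq\mathbb N$, there are an integer $k$ and an algorithm with the following property. Given $\nu\in\mathbb N$, it produces pairs $(\xi_j,\xi_j')$, $1\le j\le k$, of words over $\{1,2\}$ such that $\nu\in\mathcal S$ if and only if
\begin{equation}\label{eq:pcp}
\xi_1\xi_{v_1}\cdots\xi_{v_t}=\xi'_1\xi'_{v_1}\cdots\xi'_{v_t}
\end{equation}
for some word $v=v_1\cdots v_t$ over $\{1,\dots,k\}$, $t\ge0$.
\item There are disjoint recursively enumerable sets $\mathcal S_0,\mathcal S_1$ such that no decidable set contains $\mathcal S_1$ and is disjoint from $\mathcal S_0$.
\end{enumerate}
\end{thm}

Statement 3 is the usual reduction to the modified Post correspondence problem. The input of the Turing machine appears only in the first pair, so $k$ does not depend on $\nu$. We fix $\mathcal S_0,\mathcal S_1$ as in statement 4 throughout.

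\subsection{Problem definition}

The data are Schur-stable matrices $A_1,\dots,A_m\in\mathbb R_+^{n\times n}$, one for each habitat type, and a coupling matrix $D$ with $0\le D\le A_j$ for all $j$. A \emph{network} consists of a finite set $X$ of patches, a type $\tau(p)\in\{1,\dots,m\}$ for each patch, and a symmetric stochastic matrix $K$ indexed by $X$. The coupled system is
\[
x_p(t+1)=A_{\tau(p)}x_p(t)+\sum_{q\in X}K_{pq}D\,\bigl(x_q(t)-x_p(t)\bigr),\qquad p\in X.
\]
Let $L=I-K$, and let $P_j$ be the diagonal projection onto the patches of type $j$. The system matrix is the nonnegative matrix
\[
M=\sum_{j=1}^m P_j\otimes A_j-L\otimes D.
\]
With two patches, this is the model of \cite{MMM} with admissible set $\{wD:0\le w\le1\}$.

We call the data \emph{RDS on networks} if $\rho(M)<1$ for every network. Let $\Lambda$ be the supremum of $\rho(M)$ over all networks. Then $\Lambda<1$ expresses RDS with a uniform margin, while $\Lambda>1$ means that dispersal-driven growth occurs on some network. We consider two classes of data:
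\begin{itemize}
\item[(I)] $m=2$ and $D=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$, with square blocks;
\item[(II)] $m=3$ and $D=\frac12I$.
\end{itemize}
In class (I), movement accompanies a change of stage, as it does in Leslie models. In class (II), all stages diffuse in the same way.

\begin{thm}\label{thm:main}
For each of the classes (I) and (II), there are a dimension $n$ and an algorithm that, given $\nu\in\mathbb N$, produces rational Schur-stable $n\times n$ matrices $A_1,\dots,A_m\ge D$ such that
\[
\nu\in\mathcal S_0\implies\Lambda>1,\qquad\qquad \nu\in\mathcal S_1\implies\Lambda<1.
\]
\end{thm}

Before proving this, we record its consequences.

\begin{cor}\label{cor:main}
Consider rational data in class (I) or (II), with $n$ as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] No algorithm halts on all data, accepts whenever $\Lambda<1$, and rejects whenever $\Lambda>1$. In particular, RDS on networks, $\Lambda<1$ and $\Lambda>1$ are all undecidable properties.
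\item[(ii)] Every decidable sufficient condition for RDS on networks fails for some data with $\Lambda<1$. Every decidable necessary condition holds for some data with $\Lambda>1$.
\item[(iii)] No total computable function of the data bounds the least number of patches needed for growth when $\Lambda>1$.
\end{itemize}
\end{cor}
\begin{proof}
An algorithm as in (i) would separate $\mathcal S_1$ from $\mathcal S_0$, and a condition violating (ii) would provide such an algorithm. For a given number of patches and assignment of types, the existence of $K$, $\lambda>1$ and $x>0$ with $Mx\ge\lambda x$ is a first-order sentence over the reals, and is decidable \cite{Tar}. A bound as in (iii) would therefore make $\Lambda>1$ decidable.
\end{proof}

\section{Network polynomials and RDS}\label{sec:poly}

In Sections \ref{sec:poly}--\ref{sec:scalar}, a \emph{network polynomial}, or simply a polynomial, is a rational linear combination of words in the non-commuting symbols $P_1,\dots,P_m,H$. We evaluate it on a network by putting
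\[
H=K\ \text{ in class (I)},\qquad H=G:=(2I-K)^{-1}\ \text{ in class (II)},
\]
and we write $K$ or $G$ for $H$ when the class is fixed. Both matrices are symmetric and stochastic, so transposition corresponds to reversing words. For a finite list $Q=(Q_i)$ of polynomials, we put $\|Qx\|^2=\sum_i\|Q_ix\|^2$.

It is convenient to allow patches of unequal size. A \emph{weighted network} has positive rational masses $\mu_p$ and a stochastic matrix $K$ with $\mu_pK_{pq}=\mu_qK_{qp}$. It carries the inner product $\langle u,u'\rangle_\mu=\sum_p\mu_pu_pu'_p$ and the norm $\|\cdot\|_\mu$. Choose integers $n_p$ proportional to $\mu_p$, replace each $p$ by $n_p$ copies, and give weight $K_{pq}/n_q$ to each pair formed by a copy of $p$ and a copy of $q$. The result is a network. On vectors that are constant on copies, every polynomial acts as before, and the two norms are proportional.

\begin{defn}
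An \emph{encoding} for class (I) or (II) is an algorithm that, given $\nu$, produces a polynomial $F$, a list $Q$ of polynomials and a rational $c>0$. The lengths of the words occurring must be bounded independently of $\nu$, and the following must hold.
\begin{itemize}
\item[(E1)] If $\nu\in\mathcal S_0$, there is a sequence of weighted networks on which $F\one\ne0$ and $\|Q\one\|_\mu/\|F\one\|_\mu\to0$.
\item[(E2)] If $\nu\in\mathcal S_1$, there is $c'>0$ such that, on every network,
\begin{equation}\label{eq:sound}
\|Fx\|\le c\|Qx\|,\qquad\|x\|\le c'\|Qx\|\qquad\text{for all }x\ge0.
\end{equation}
\item[(E3)] For every $\nu$, \eqref{eq:sound} holds with some $c'$ on networks with one patch.
\end{itemize}
\end{defn}

Note that $c'$ need not be computable. The next result builds habitats in which $F$ acts as a reward and $Q$ as a penalty. It uses the familiar passage from a projection matrix to a next-generation matrix \cite{LS}.

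\begin{pro}\label{pro:real}
If a class has an encoding, then Theorem \ref{thm:main} holds for that class.
\end{pro}
\begin{proof}
Let $\Phi=F^TF-2c^2\sum_iQ_i^TQ_i$, and let $l$, independent of $\nu$, bound the length of its words. Put
\[
R_0=\frac1{l+1}\sum_{i=0}^lH^i+\varepsilon\Phi,\qquad R=HR_0H.
\]
Using $P_iP_j=\delta_{ij}P_i$ and $\sum_jP_j=I$, expand $R_0$ in the monomials $P_{j_i}H\cdots HP_{j_0}$, $0\le i\le l$. The first sum contributes $1/(l+1)$ to every coefficient, so we can compute a rational $\varepsilon>0$ that makes all the coefficients positive. For words over $\{1,\dots,m\}$, define $H_\emptyset=I$ and $H_{vj}=HP_jH_v$. Then
\begin{equation}\label{eq:R}
R=\sum_{1\le|v|\le l+2}\alpha(v)H_v,\qquad\alpha(v)\ge0.
\end{equation}
Define nonnegative matrices $B_j$, indexed by the words of length at most $l+1$, by
\[
B_je_v=e_{vj}+\alpha(vj)e_\emptyset,
\]
where $e_{vj}=0$ if $|vj|=l+2$. We take
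\[
A_j=\begin{pmatrix}0&I\\B_j&0\end{pmatrix}\ \text{ in class (I)},\qquad A_j=\tfrac12(I+B_j)\ \text{ in class (II)}.
\]
These satisfy $A_j\ge D$, and their size does not depend on $\nu$.

For $\lambda>\frac12$, let $H^{(\lambda)}=\lambda^{-2}K$ in class (I) and $H^{(\lambda)}=(2\lambda I-K)^{-1}$ in class (II). This matrix is nonnegative. Let $R^{(\lambda)}$ be \eqref{eq:R} evaluated at $H^{(\lambda)}$. We claim that
\begin{equation}\label{eq:claim}
\rho(M)\ge\lambda\iff\rho(R^{(\lambda)})\ge1.
\end{equation}
Write $\mathcal B=\sum_jP_j\otimes B_j$ and $T=(H^{(\lambda)}\otimes I)\mathcal B$. In class (I), $M$ is similar to $\left(\begin{smallmatrix}0&K\otimes I\\\mathcal B&0\end{smallmatrix}\right)$, so $\rho(M)^2=\lambda^2\rho(T)$. In class (II),
\[
2(M-\lambda I)=\mathcal B-(H^{(\lambda)})^{-1}\otimes I.
\]
Hence $Mx\ge\lambda x$ implies $Tx\ge x$, while $Tx=rx$ with $r\ge1$ and $x>0$ implies $2(M-\lambda I)x=(1-r^{-1})\mathcal Bx\ge0$. In both classes, then, $\rho(M)\ge\lambda$ if and only if $\rho(T)\ge1$.

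In terms of the components $x_v\in\mathbb R^X$, the inequality $Tx\ge x$ reads
\[
x_{vj}\le H^{(\lambda)}P_jx_v,\qquad x_\emptyset\le\sum_{v,j}\alpha(vj)H^{(\lambda)}P_jx_v.
\]
If $x>0$, these give $x_\emptyset>0$ and $R^{(\lambda)}x_\emptyset\ge x_\emptyset$. Conversely, such an $x_\emptyset$ extends to a solution by taking equality in the first group of inequalities. This proves \eqref{eq:claim}.

Suppose that $\nu\in\mathcal S_0$. By (E1) and the copying construction, some network has $\one^T\Phi\one>0$. As $R$ is symmetric and $H\one=\one$, this gives $\rho(R)>1$. By continuity, $\rho(R^{(\lambda)})\ge1$ for some $\lambda>1$, so $\Lambda>1$.

Suppose that $\nu\in\mathcal S_1$. By (E2), $y^T\Phi y\le-(c/c')^2\|y\|^2$ for $y\ge0$. Thus $y^TR_0y\le(1-\delta)\|y\|^2$ for some $\delta\in(0,1)$ independent of the network. Taking $y=Hx$, where $x$ is a nonnegative unit eigenvector for $\rho(R)$, we obtain $\|R\|=\rho(R)\le1-\delta$. As $\lambda\to1$, $\|R^{(\lambda)}-R\|\to0$ uniformly over networks. So one $\lambda<1$ gives $\rho(R^{(\lambda)})<1$ on all networks, and $\Lambda\le\lambda$.

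Finally, the same argument applied to (E3) gives $\rho(M)<1$ on networks with one patch, for every $\nu$. Thus each $A_j$ is Schur-stable.
\end{proof}

\section{Two habitat types and RDS}\label{sec:two}

Throughout this section, $m=2$ and $H=K$. With Section \ref{sec:scalar} in mind, we prove our estimates for \emph{configurations}. These are defined like networks, except that $K$ may be any symmetric nonnegative matrix with $\|K\|\le2$. From the coefficients of a polynomial, one can compute a bound for its norm on all configurations.

Our construction needs many kinds of patch, which must be simulated by two types. The polynomials that pick out these kinds have coefficients of both signs. The following lemma shows that they can still be made to preserve positivity, up to an error that is linear in a measurable residual.

\begin{lem}\label{lem:pos}
Let $W\ge0$ be symmetric, let $u\ge0$, and put $y=(2W-I)u$. Then $\|y_-\|\le2\|(W-I)y\|$.
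\end{lem}
\begin{proof}
Write $\phi=y_-$. On the support of $\phi$ we have $0\le2(Wu)_p<u_p$. As in the Schur test, for $p,q$ in this support we use $2\phi_p\phi_q\le\phi_p^2u_q/u_p+\phi_q^2u_p/u_q$ to obtain
\[
\phi^TW\phi\le\sum_{\phi_p>0}\phi_p^2\frac{(Wu)_p}{u_p}\le\tfrac12\|\phi\|^2.
\]
Since $y\ge-\phi$ and $\phi^Ty=-\|\phi\|^2$, it follows that $\phi^T(W-I)y\ge\frac12\|\phi\|^2$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

Fix a finite set of \emph{colours}, and distinct rationals $\kappa_\sigma\in(0,1)$, one for each colour $\sigma$. Let $(X,K_0,\mu)$ be a weighted network whose patches have colours in place of types. We form its \emph{marked network} as follows. All patches of $X$ are given type 1. To each $p\in X$, of colour $\sigma$ say, we attach a new patch $p'$ of type 2 and mass $\mu_p/(2\kappa_\sigma)$, called its marker. We put
\[
K_{pq}=\tfrac12(K_0)_{pq},\qquad K_{pp'}=\tfrac12,\qquad K_{p'p}=\kappa_\sigma,\qquad K_{p'p'}=1-\kappa_\sigma
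\]
for $p,q\in X$, and set the other entries to zero. This is a weighted network, on which $\hat K:=2P_1KP_1$ acts as $K_0$. Here and below, vectors on $X$ are extended by zero.

Call a polynomial \emph{null} if it is zero on every marked network. Call $Y$ \emph{almost positive} if there are a rational $c_Y$ and a finite list $E_Y$ of null polynomials such that
\begin{equation}\label{eq:ap}
\|(Yu)_-\|\le c_Y\bigl(\|u_-\|+\|E_Yu\|\bigr)
\end{equation}
for every configuration and every real vector $u$. Clearly $P_1$, $P_2$ and $K$ are almost positive. So are sums, nonnegative rational multiples and products of almost positive polynomials; for $YY'$, use the list $(E_YY',E_{Y'})$.

\begin{lem}\label{lem:col}
For each colour $\sigma$ there is an almost positive polynomial $\Pi_\sigma$ that acts on every marked network as the projection onto the patches of $X$ with colour $\sigma$. It is zero on configurations with one patch.
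\end{lem}
\begin{proof}
Let $T_0=P_2KP_2$ and $T_1=2P_2KP_1KP_2$. On a marked network, these multiply the value at a marker with parameter $\kappa$ by $1-\kappa$ and $\kappa$ respectively. Let $f(\kappa)$ be the Lagrange polynomial equal to 1 at $\kappa_\sigma$ and to 0 at the other parameters. By Theorem \ref{thm:known}, we can write $\frac12(1+f^2)=\sum_i\beta_i\kappa^i(1-\kappa)^{q-i}$ with $q\ge1$ and rational $\beta_i>0$. Then
\[
W=\tfrac12\sum_i\beta_i\bigl(T_1^iT_0^{q-i}+T_0^{q-i}T_1^i\bigr)
\]
is symmetric and nonnegative on every configuration. On a marked network, it multiplies by 1 at the markers of patches of colour $\sigma$, and by $\frac12$ at the other markers. Therefore
\[
\Pi_\sigma=2\kappa_\sigma^{-1}P_1K(2W-I)P_2KP_1
\]
is the required projection, and $E=(W-I)(2W-I)P_2KP_1$ is null. As $\Pi_\sigma$ has both $P_1$ and $P_2$ as factors, it vanishes when there is one patch.

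On any configuration, Lemma \ref{lem:pos} applied to $P_2KP_1u_+$ gives
\[
\|(\Pi_\sigma u)_-\|\le8\kappa_\sigma^{-1}\|Eu_+\|+\|\Pi_\sigma\|\,\|u_-\|.
\]
Since $\|Eu_+\|\le\|Eu\|+\|E\|\,\|u_-\|$, \eqref{eq:ap} follows.
\end{proof}

We can now give the encoding. The network it favours is a tree listing all candidate solutions of \eqref{eq:pcp}. The numbers attached to a node are stored as its rates of movement into a fixed set of reservoirs.

\begin{pro}\label{pro:two}
Class (I) has an encoding for which (E2) and (E3) hold with configurations in place of networks.
\end{pro}
\begin{proof}
\emph{Step 1: linear form of the correspondence problems.}
Apply statement 3 of Theorem \ref{thm:known} to $\mathcal S_0$ and $\mathcal S_1$. By repeating pairs, we may use the same $k$ for both. For a word $v$ over $\{1,\dots,k\}$, let $y_1,y_2$ be the two sides of \eqref{eq:pcp} for $\mathcal S_0$, read as integers in base 3. Let $y_3,y_4$ be the two sides for $\mathcal S_1$, and let $y_5=1$. Distinct words over $\{1,2\}$ give distinct integers, and appending a letter to $v$ multiplies $y=y(v)$ by an integer matrix depending on that letter.

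For a rational $\eta>0$, chosen below, put
\[
z(v)=\eta^{|v|+1}\,y(v)\otimes y(v)\in\mathbb R_+^{25}.
\]
Then $z(vj)=C_jz(v)$, where $C_j$ and $z(\emptyset)$ are computable and proportional to $\eta$. There are fixed integer vectors $h,b_0,b_1$ with
\[
h^Tz=\eta^{|v|+1},\qquad b_0^Tz=(y_1-y_2)^2h^Tz,\qquad b_1^Tz=(y_3-y_4)^2h^Tz.
\]
Thus, for $i=0,1$,
\begin{equation}\label{eq:alt}
\begin{aligned}
\nu\in\mathcal S_i&\implies b_i^Tz(v)=0\ \text{ for some }v,\\
\nu\notin\mathcal S_i&\implies(b_i-h)^Tz(v)\ge0\ \text{ for all }v.
\end{aligned}
\end{equation}

\emph{Step 2: the polynomials.}
We use colours $r_0,\dots,r_{25}$ (reservoirs), $g$ (a hub), and triples $(j,d,f)$ with $0\le j\le k$, $d\in\mathbb Z/3$ and $f\in\{0,1\}$. A triple records the last letter of a word (0 for the empty word), its length modulo 3, and a flag. Let $\Pi_d$ and $\Pi_{j,d}$ be the sums of $\Pi_\sigma$ over the triples with the indicated entries. Let $\Rt$ be the sum over triples with $j=0$, and $\Fl$ the sum over those with $f=1$. For $a\in\mathbb R^{25}$ and $1\le j\le k$, define
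\begin{gather*}
Z_d(a)=\Pi_d\hat K\sum_{i=1}^{25}a_i\Pi_{r_i},\qquad Z(a)=\sum_dZ_d(a),\qquad Z'_d=\Pi_d\hat K\Pi_{r_0},\\
U_{j,d}=16k\,\Pi_d\hat K\Pi_{j,d+1},\qquad V_{j,d}=8\,\Pi_{j,d}\hat K,\\
Y_0=\Bigl(I+\sum_\sigma\kappa_\sigma^{-1}P_2K\Pi_\sigma\Bigr)\Bigl(I+32(P_1-\Pi_g)\hat K\Bigr)\Bigl(32\,\Pi_g\hat K\Bigr).
\end{gather*}
Let $\mathcal Y$ consist of $\Rt$, $\Fl$ and all $Z'_d$, $U_{j,d}$, $V_{j,d}$. Its members are almost positive and do not depend on $\nu$ or $\eta$. We can therefore compute $\eta$ so small that, for all $j$ and $d$,
\begin{equation}\label{eq:eta}
\|C_j\|\le1,\qquad\sum_{j=1}^kc_{V_{j,d}}\|C_j\|\le\tfrac12,\qquad\|\one+b_1-h\|\,\|z(\emptyset)\|\le\tfrac18.
\end{equation}

Put $F=\Fl Z(h)$. The list $Q$ contains the following polynomials, for all $1\le j\le k$, all $d$ and all standard basis vectors $a$:
\begin{align}
&U_{j,d}Z_{d+1}(a)-Z_d(C_j^Ta),\label{q:for}\\
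&Z_d(a)-\sum_{j=1}^kV_{j,d}Z_{d-1}(C_j^Ta)-\delta_{d0}\,a^Tz(\emptyset)\,\Rt,\label{q:back}\\
&\Rt Z_0(a)-a^Tz(\emptyset)\,\Rt,\label{q:root}\\
&\Fl Z(b_0),\label{q:flag}\\
&Z_d(b_1-h)-Z'_d,\label{q:slack}\\
&I-Y_0\Rt.\label{q:hub}
\end{align}
It also contains the null polynomials in the lists $E_Y$ and $E_YZ_d(a)$, for $Y\in\mathcal Y$. Only the coefficients depend on $\nu$, so the word lengths are bounded. On one patch, $F=0$ and \eqref{q:hub} equals $I$, which gives (E3).

\emph{Step 3: proof of (E1).}
Let $\nu\in\mathcal S_0$, so that $\nu\notin\mathcal S_1$. Choose $v^*$ with $b_0^Tz(v^*)=0$, and let $N\ge|v^*|$. Take one patch for each word $v$ with $|v|\le N$. Give it mass $(2k)^{-|v|}$ and the colour described above, with only $v^*$ flagged. These patches have total mass less than 2. Add one patch of mass 1 for each of $r_0,\dots,r_{25},g$. Put
\begin{gather*}
(K_0)_{v,vj}=\frac1{16k}\quad(|v|<N),\qquad(K_0)_{p,g}=\frac1{32}\quad(p\ne g),\\
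(K_0)_{v,r_i}=z_i(v)\quad(1\le i\le25),\qquad(K_0)_{v,r_0}=(b_1-h)^Tz(v).
\end{gather*}
These are nonnegative by \eqref{eq:alt}. The reverse entries are determined by $\mu_p(K_0)_{pq}=\mu_q(K_0)_{qp}$; in particular, $(K_0)_{vj,v}=\frac18$. All other off-diagonal entries are zero. By \eqref{eq:eta}, the off-diagonal row sums are at most $\frac1{16}+\frac18+\frac18+\frac1{32}$ at a word, $\frac14+\frac1{32}$ at a reservoir, and $\frac{28}{32}$ at the hub. So we can choose the diagonal to make $K_0$ stochastic.

Consider the marked network. The vector $Z_d(a)\one$ equals $a^Tz(v)$ at the words with $|v|\equiv d$, and is zero elsewhere. A word, its parent and its children have different lengths modulo 3. It follows that \eqref{q:back}--\eqref{q:slack} annihilate $\one$. The factors of $Y_0$, from right to left, send the indicator of $\emptyset$ to that of $g$, then to that of $X$, and then to $\one$. So \eqref{q:hub} also annihilates $\one$, as do the null polynomials.

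The polynomial \eqref{q:for} sends $\one$ to a vector supported on the words of length $N$. Its entries are bounded independently of $N$, and these words have total mass $2^{-N}$. Thus $\|Q\one\|_\mu\to0$ as $N\to\infty$. On the other hand, $\|F\one\|_\mu^2=\mu_{v^*}\eta^{2|v^*|+2}$ is positive and independent of $N$.

\emph{Step 4: the first inequality of (E2).}
Let $\nu\in\mathcal S_1$, so that $\nu\notin\mathcal S_0$. Fix a configuration and $x\ge0$, and put
\[
\Delta=\|Qx\|,\qquad\theta_d(a)=\|(Z_d(a)x)_-\|.
\]
In this step, the constants in $O(\cdot)$ come from the numbers $c_Y$ and the coefficients in Step 2. They are independent of the configuration and of $x$, and can be computed for every $\nu$. By linearity, \eqref{q:for}--\eqref{q:root} send $x$ to vectors of norm $O(\|a\|\Delta)$ for every real $a$. Likewise, for $Y\in\mathcal Y$, \eqref{eq:ap} gives
\begin{equation}\label{eq:neg}
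\|(Yx)_-\|=O(\Delta),\qquad\|(YZ_d(a)x)_-\|\le c_Y\theta_d(a)+O(\|a\|\Delta).
\end{equation}
The cone $\mathcal K=\{a:a^Tz(v)\ge0\text{ for all }v\}$ is invariant under each $C_j^T$. Let $\theta$ be the supremum of $\theta_d(a)$ over all $d$ and all $a\in\mathcal K$ with $\|a\|\le1$; it is finite. For such $a$ we have $a^Tz(\emptyset)\ge0$, so \eqref{q:back}, \eqref{eq:neg} and \eqref{eq:eta} give
\[
\theta_d(a)\le\sum_jc_{V_{j,d}}\,\theta_{d-1}(C_j^Ta)+O(\Delta)\le\tfrac12\theta+O(\Delta).
\]
Hence $\theta=O(\Delta)$.

By \eqref{eq:alt}, both $h$ and $b_0-h$ lie in $\mathcal K$. So \eqref{eq:neg} shows that $Fx$ and $\Fl Z(b_0-h)x$ have negative parts of norm $O(\Delta)$. By \eqref{q:flag}, their sum has norm at most $\Delta$. Therefore $\|Fx\|=O(\Delta)$, and we take $c$ to be the resulting constant.

\emph{Step 5: the second inequality of (E2).}
By \eqref{eq:alt}, there is a word $v=v_1\cdots v_t$ with $b_1^Tz(v)=0$. Constants may now depend on $v$. Put $a^{(t)}=b_1-h$ and $a^{(i-1)}=C_{v_i}^Ta^{(i)}$. From \eqref{q:slack} and \eqref{eq:neg}, $\theta_t(a^{(t)})=O(\Delta)$, with subscripts read modulo 3. From \eqref{q:for} and \eqref{eq:neg},
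\[
\theta_{i-1}(a^{(i-1)})=O\bigl(\theta_i(a^{(i)})+\Delta\bigr),\qquad1\le i\le t.
\]
Thus $a=a^{(0)}$ has $\theta_0(a)=O(\Delta)$, and so $\|(\Rt Z_0(a)x)_-\|=O(\Delta)$. However,
\[
a^Tz(\emptyset)=(b_1-h)^Tz(v)=-\eta^{t+1}<0.
\]
It follows from \eqref{q:root} that the positive part of $\Rt x$ has norm $O(\Delta)$. So does its negative part, by \eqref{eq:neg}. Finally, \eqref{q:hub} gives $\|x\|\le\Delta+\|Y_0\|\,\|\Rt x\|=O(\Delta)$.
\end{proof}

Propositions \ref{pro:real} and \ref{pro:two} prove Theorem \ref{thm:main} for class (I).

\section{Scalar coupling and RDS}\label{sec:scalar}

In class (II), polynomials involve the resolvent $G$, which sums over walks of all lengths. We recover single steps by adding patches of a third type. Their weights are tuned so that the corresponding block of $G$ is the same for every original network.

\begin{pro}\label{pro:three}
Class (II) has an encoding.
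\end{pro}
\begin{proof}
Let $F,Q$ be given by Proposition \ref{pro:two}. Let $w_1,\dots,w_J$ be all the words in $P_1,P_2,K$ up to a length, independent of $\nu$, that covers those in $F$ and $Q$. Fix distinct positive rationals $\gamma_0,\dots,\gamma_J$ with sum $\frac12$, and write $P=P_1+P_2$.

\emph{Step 1: completing a network.}
Let $(X,K_0,\mu)$ be a weighted network with two types, scaled to have total mass 1. Evaluating words on this network, put
\[
y_i=(I-K_0)w_i\one\quad(1\le i\le J),\qquad y_0=-\sum_{i=1}^Jy_i,
\]
and let $f_i=(2I-\frac12K_0)y_i$ for $0\le i\le J$. All these vectors have $\mu$-mean zero. As $0\le w_i\one\le\one$, their entries are at most $3J$ in modulus. Add a set $\Omega=\{0,\dots,J\}$ of patches of type 3 and mass 1. For $p,q\in X$ and $i,j\in\Omega$, define
\begin{gather*}
K_{pq}=\tfrac12(K_0)_{pq},\qquad K_{pi}=\gamma_i+\varepsilon f_i(p),\qquad K_{ip}=\mu_pK_{pi},\\
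K_{ij}=\delta_{ij}\bigl(1-\tfrac76\gamma_i\bigr)+\tfrac13\gamma_i\gamma_j-\varepsilon^2\langle f_i,y_j\rangle_\mu.
\end{gather*}
These entries are nonnegative for a rational $\varepsilon>0$ depending only on $J$ and $\gamma$. The rows sum to 1, and $K_{ij}=K_{ji}$ because $K_0$ is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$. We call this weighted network the \emph{completion}.

The matrix $G_0=(2I-\frac12K_0)^{-1}$ sends column $i$ of the block $K_{X\Omega}$ to $\frac23\gamma_i\one+\varepsilon y_i$. So the Schur complement of $2I-K$ on $\Omega$ is
\[
S=2I-K_{\Omega\Omega}-K_{\Omega X}G_0K_{X\Omega}=I+\tfrac76\operatorname{diag}(\gamma)-\gamma\gamma^T,
\]
which does not depend on the original network. Block inversion gives
\begin{equation}\label{eq:block}
G_{\Omega\Omega}=S^{-1},\qquad G_{X\Omega}=G_0K_{X\Omega}S^{-1},\qquad G_{XX}=G_0+G_{X\Omega}SG_{\Omega X}.
\end{equation}

\emph{Step 2: the polynomials.}
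By diagonal dominance, $S-I$ is positive definite. By the Cayley--Hamilton theorem, $S$ and $(I-S^{-1})^{-1}$ are rational combinations of powers of $S^{-1}$. Moreover, the vectors $S^i\one$, $i\ge0$, span $\mathbb R^\Omega$. Indeed, their span contains $\gamma$, since $S\one=\one+\frac23\gamma$. It is therefore invariant under $\operatorname{diag}(\gamma)$, and it contains the Vandermonde basis $\operatorname{diag}(\gamma)^i\one$, $0\le i\le J$.

It follows that there are fixed polynomials $\hat S$, $\hat T$ and $\hat S_i$, each of the form $P_3\,q(P_3GP_3)$, with the following properties on every completion. The $\Omega$ blocks of $\hat S$ and $\hat T$ are $S$ and $(I-S^{-1})^{-1}$, and $\hat S_i\one=Se_i$. Put
\[
\hat G=(G-G\hat SG)P,\qquad Y_i=\varepsilon^{-1}P\bigl(G\hat S_i-\tfrac23\gamma_iI\bigr).
\]
By \eqref{eq:block}, on a completion $\hat G$ is $G_0$ extended by zero, and $Y_i\one=y_i$.

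Associate to each word $w$ a polynomial $[w]$ in $P_1,P_2,P_3,G$ by
\[
[\emptyset]=P,\qquad[P_jw_i]=P_j[w_i],\qquad[Kw_i]=[w_i]-Y_i,
\]
and extend linearly. Note that $[w]=P[w]$. By induction, on a completion $[w]\one$ is the vector $w\one$ of the original network, extended by zero. Let $F'=[F]$. Let $Q'$ consist of the $[Q_i]$, together with
\[
E_0=P_3-\hat TGP,\qquad E_i=[w_i]-\hat G\bigl(2[w_i]-\tfrac12[Kw_i]\bigr)\quad(1\le i\le J).
\]
The word lengths are again bounded independently of $\nu$. On a completion, $E_i\one=0$ for $i\ge1$ by the definition of $G_0$. Also $E_0\one=0$, because $G\one=\one$ gives $G_{\Omega X}\one=(I-S^{-1})\one$. Thus (E1) passes from $F,Q$ to $F',Q'$.

\emph{Step 3: arbitrary networks.}
Take any network with three types, let $x\ge0$, and put $\Delta=\|Q'x\|$. The patches of types 1 and 2, with the matrix $\tilde K=2PKP$, form a (possibly empty) configuration. We use a tilde for evaluation on it. Since $(2I-K)G=I$ and $P\hat S=0$, we have $P(2I-K)\hat G=P$. Hence
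\[
2P(2I-K)E_i=[Kw_i]-\tilde K[w_i],
\]
and so $\|[Kw_i]x-\tilde K[w_i]x\|\le6\Delta$. Induction on length now gives $\|[w_i]x-\tilde w_iPx\|=O(\Delta)$. Therefore
\[
\|\tilde QPx\|=O(\Delta),\qquad\|F'x-\tilde FPx\|=O(\Delta),
\]
with computable constants that do not depend on the network or on $x$.

Suppose that $\nu\in\mathcal S_1$, or that the network has one patch. Applying Proposition \ref{pro:two} to $Px$, we get $\|F'x\|=O(\Delta)$ with a computable constant, and $\|Px\|=O(c'\Delta)$. The polynomial $E_0$ gives $\|P_3x\|\le\Delta+\|\hat T\|\,\|Px\|$. This proves (E2) and (E3).
\end{proof}

Together with Proposition \ref{pro:real}, this completes the proof of Theorem \ref{thm:main}.

\section{Leslie matrices and RDS}\label{sec:les}

The matrices constructed above are not Leslie matrices. In this section, we show that Leslie models also cannot be analysed by checking networks of one fixed size. We take $m=2$ and assume that the non-zero entries of $A_1,A_2$ lie in the first row and on the subdiagonal. As in \cite{MMM}, movement accompanies ageing, so $D$ is supported on the subdiagonal. We allow real coefficients from now on.

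Passage from one age class to the next acts on $\mathbb R^X$ by $aP_1+bP_2-dL$, where $a,b,d$ are the relevant subdiagonal entries of $A_1,A_2,D$. Let $W_l$ be the product of the first $l$ such matrices, with later ones on the left and $W_0=I$. The next-generation matrix is
\begin{equation}\label{eq:lesR}
R=\sum_{l=0}^{n-1}\sum_{j=1}^2f_{jl}P_jW_l,\qquad f_{jl}=(A_j)_{1,l+1}.
\end{equation}
Eliminating the older classes as in the proof of \eqref{eq:claim}, we see that $\rho(M)\ge\lambda>0$ if and only if $\sum_{l,j}\lambda^{-l-1}f_{jl}P_jW_l$ has spectral radius at least 1. In particular, $\rho(R)<1$ implies $\rho(M)<1$, and $\rho(R)>1$ implies $\rho(M)>1$.

The next lemma shows that any polynomial can be made to appear in $R$.

\begin{lem}\label{lem:les}
Let $\Phi$ be a polynomial in $P_1,P_2,L$ of degree less than $r$ in $L$, where $r\ge1$. There is a polynomial $\psi(s)=1+\sum_{i=1}^r\beta_i(-s)^i$ with all $\beta_i>0$ such that, for every small $\delta>0$, some Leslie matrices $A_1,A_2$ and some subdiagonal $D$ with $0\le D\le A_1,A_2$ give
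\[
R=\psi(\delta L)+\delta^r\Phi+O(\delta^{r+1}).
\]
The error bound is in norm and is uniform over all networks.
\end{lem}
\begin{proof}
Let $\mathcal A_r$ be the algebra with basis the formal monomials $P_{j_i}(-L)\cdots(-L)P_{j_0}$ of degree $i\le r$, where $P_iP_j=\delta_{ij}P_i$, $P_1+P_2=I$, and terms of higher degree are discarded. A \emph{schedule} is a finite sequence of factors of the form $aP_1+bP_2$ with $a,b>0$, or $I-tL$ with $t>0$. Write $W_l$ for its partial products. We claim that, for some schedule and some $\psi$ as in the statement, $\psi(L)$ is an interior point of the convex cone in $\mathcal A_r$ generated by the $P_jW_l$.

We use induction, starting from the empty schedule and $\psi=1$ for $r=0$. Suppose that a schedule and $\psi$ are given for $r-1$. Every point of $\mathcal A_{r-1}$ near $\psi(L)$ is a nonnegative combination of the generators with bounded coefficients. When these combinations are formed in $\mathcal A_r$, their terms of degree $r$ are bounded. Now $(-L)^r$ is the sum of all monomials of degree $r$. So, for large $\beta_r$, the point $\psi(L)+\beta_r(-L)^r$ is interior to the cone generated by the $P_jW_l$ and the monomials of degree $r$.

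This property survives small changes in the finitely many generators. It is therefore enough to show that any schedule can be extended so that a positive multiple of a new generator is arbitrarily close to a given monomial $P_{j_r}(-L)\cdots(-L)P_{j_0}$. We can then treat these monomials one after another.

Let $W$ be the product of the current schedule. Its term $W^0$ of degree zero has the form $aP_1+bP_2$ with $a,b>0$. Append factors $S_0,\,I-tL,\,\dots,\,S_{r-1},\,I-tL$, where the $S_i$ also have this form, and call the new product $W'$. As $t\to\infty$, in $\mathcal A_r$,
\[
t^{-r}P_{j_r}W'\longrightarrow P_{j_r}(-L)S_{r-1}\cdots(-L)S_0W^0.
\]
We can choose $S_0W^0$ close to $P_{j_0}$, and $S_i$ close to $P_{j_i}$ for $i\ge1$. This proves the claim.

Let $\Phi_\delta$ be obtained from $\delta^r\Phi$ by replacing $L$ with $L/\delta$. It tends to zero in $\mathcal A_r$ as $\delta\to0$. For small $\delta$, we thus have
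\[
\psi(L)+\Phi_\delta=\sum_{j,l}f_{jl}P_jW_l\quad\text{in }\mathcal A_r,
\]
with bounded $f_{jl}\ge0$. Now replace $L$ with $\delta L$. The schedule is fixed and $\|L\|\le2$, so the discarded terms have norm $O(\delta^{r+1})$ on every network. For small $\delta$, each factor $I-t\delta L$ has $t\delta\le1$. The sum is then of the form \eqref{eq:lesR} with $0\le D\le A_1,A_2$.
\end{proof}

\begin{thm}\label{thm:les}
For every $N\ge1$, there are Schur-stable Leslie matrices $A_1,A_2$, of size depending on $N$, and a subdiagonal matrix $D$ with $0\le D\le A_1,A_2$, such that $\rho(M)<1$ on every network with at most $N$ patches and $\rho(M)>1$ on a path with $N+1$ patches.
\end{thm}
\begin{proof}
Take the path with $N+1$ patches and edge weights $\frac12$. Give its first patch type 1 and the others type 2. On this path, $P_1=e_1e_1^T$ and the vectors $L^ie_1$, $0\le i\le N$, form a basis. So the matrices $L^iP_1L^j$ span all matrices of size $N+1$, and there are polynomials $Y_1,\dots,Y_{N+1}$ with $Y_i=e_i\one^T$ on the path. Let $Q$ be the list
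\[
Q_{ij}=Y_i^TY_j-(N+1)\delta_{ij}I.
\]
On the path, $Q\one=0$. On any network, if $Qx=0$ and $x\ne0$, then the $Y_ix$ are $N+1$ non-zero orthogonal vectors. This is impossible with at most $N$ patches. By compactness, there is $c>0$ such that $\|Qx\|^2\ge2c\|x\|^2$ on all networks with at most $N$ patches.

Apply Lemma \ref{lem:les} to $\Phi=cI-\sum_{i,j}Q_{ij}^TQ_{ij}$. As the spectrum of $L$ lies in $[0,2]$ and $\beta_1>0$, we have $\|\psi(\delta L)\|\le1$ for small $\delta$. On a network with at most $N$ patches, a real unit eigenvector $x$ for $\rho(R)$ gives
\[
\rho(R)=x^TRx\le1-c\delta^r+O(\delta^{r+1})<1.
\]
The case of one patch shows that $A_1$ and $A_2$ are Schur-stable. On the path, $L\one=0$ and $\Phi\one=c\one$, so $R\one\ge(1+\frac12c\delta^r)\one$ for small $\delta$. Hence $\rho(R)>1$ there.
\end{proof}

\section{Concluding remarks}

The Lyapunov conditions of \cite{DL,GPT,MMM} can all be checked by algorithms. Theorem \ref{thm:main} and Corollary \ref{cor:main} show that, in classes (I) and (II), no checkable strengthening of these results can characterise RDS on networks of arbitrary size. Theorem \ref{thm:les} shows that for Leslie matrices, stability on all networks up to a given size does not exclude growth with one more patch.

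The dimension in Theorem \ref{thm:main} is very large, and the margins $|\Lambda-1|$ can be extremely small; we make no claim about approximating $\Lambda$ to a prescribed accuracy. Our results also assume that all edges carry multiples of a single coupling matrix. We have not determined whether undecidability holds for two habitat types with scalar coupling, or for a pair of Leslie matrices.

\end{document}
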